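# Jacobi series and the distribution of the largest eigenvalue of an elliptical Wishart matrix with an arbitrary generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $m\times n$ elliptically contoured matrix with location $M$ and positive definite scatter. We expand the distribution function of the largest eigenvalue of $XX^\top$ in a series that is valid for every radial law. Earlier series require an analytic generator. For $m\ge n\ge2$, the location and scatter are arbitrary, and the series holds at every level except the largest eigenvalue of $MM^\top$. Its remainder at degree $K$ is $O(K^{-\sigma_0})$ uniformly in the radial law, with an explicit $\sigma_0\ge n(n-1)/4$ that is optimal for this series when $m\ge n+2$. For central elliptical Wishart matrices, apart from one trivial case, we determine the exact order of the worst-case remainder. For $M=0$ and $m\ge n\ge50$, we also give a bound that is explicit in the dimensions and in the condition number of the scatter.

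## 1. Introduction

Exact laws for the eigenvalues of a Wishart matrix were first worked out for normal samples. Sugiyama [18] expressed the distribution of the largest eigenvalue by zonal polynomials. Later treatments of the normal case include the holonomic gradient method of Hashiguchi et al. [9], the Pfaffian formula of Chiani [4] for identity covariance, and the invariant matrix integral of Wirtz et al. [20]. Caro-Lopera et al. [2] and Shinozaki et al. [16] extended the zonal series to central non-singular elliptical Wishart matrices. Noncentral elliptical Wishart distributions were studied by Díaz-García and Gutiérrez-Jáimez [6] and Caro-Lopera et al. [3]; in [6], the law of the largest eigenvalue is obtained for the normal generator.

For singular matrices, Shimizu and Hashiguchi [15] treated the normal case. The work closest to ours is that of Shinozaki, Shimizu and Hashiguchi [17]. For location zero, scatter $\Sigma\otimes I_n$, generator $h$ and $n<m$, their Theorem 5 and Corollary 7 give

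$$
\Pr(\ell_1\le x)=\frac{\pi^{mn/2}\Gamma_n(\frac{n+1}2)}{\Gamma_n(\frac{m+n+1}2)}|x\Sigma^{-1}|^{n/2}\sum_{k=0}^\infty\frac{h^{(k)}(0)}{k!}\sum_{\kappa\vdash k}\frac{(\frac n2)_\kappa}{(\frac{m+n+1}2)_\kappa}\mathcal C_\kappa(x\Sigma^{-1}).\tag{1}
$$

This formula and its Kummer transform both require a power series for $h$. They cannot give the whole distribution for a compactly supported or discontinuous generator, and they do not apply to laws without a density.

This paper removes every assumption on the generator. When $\min(m,n)\ge2$, it also allows any location and any positive definite scatter, at all levels but one. Separating the radius from a fixed-trace matrix is a classical step (compare Davis [5]), and so is expanding a density in orthogonal polynomials from its moments (see Provost [14]). The main new point is that the kernel to be expanded has a number of derivatives of order at least $\min(m,n)^2$. This gives fast convergence however rough the generator is.

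Section 2 introduces the kernel and gives a convergence condition for its Jacobi series. Section 3 derives the distribution of the largest eigenvalue and estimates the remainder. It also recovers (1) and finds its radius of convergence. Section 4 discusses the matrix-variate $t$, Kotz-type and Pearson type II models.

## 2. The radial kernel $G$ and its Jacobi series

Put $N=mn\ge2$, $\nu=N/2$ and $p=m+n+1$. On $\mathbb R^{m\times n}$ we use the inner product $\langle Y,Z\rangle=\operatorname{tr}Y^\top Z$, its norm $\|\cdot\|_F$, and the operator norm $\|\cdot\|$. Let $\mathcal B=\{Y:\|Y\|\le1\}$.

An elliptically contoured matrix has the representation [1]
$$
X=M+R\,\Psi^{1/2}U .
$$
Here $\Psi$ is a positive definite operator on $\mathbb R^{m\times n}$, $U$ is uniform on $\{\|U\|_F=1\}$, and $R\ge0$ is independent of $U$. The *radial law* $F(t)=\Pr(R^2\le t)$ is arbitrary. If $X$ has a density with generator $h$, then
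$$F(t)=\frac{\pi^\nu}{\Gamma(\nu)}\int_0^tu^{\nu-1}h(u)\,du .$$
The scatter $\Sigma\otimes\Omega$ is the operator $\Psi Y=\Sigma Y\Omega$. The largest eigenvalue of $XX^\top$ is $\ell_1=\|X\|^2$. It is unchanged by transposition, so an assumption $m\ge n$ loses no generality.

If $\min(m,n)=1$, $M=0$ and $\Psi=cI$, then $\ell_1=cR^2$. **We exclude this trivial case throughout, and fix $x>0$ with $x\ne\|M\|^2$.** The value of the distribution function at $\|M\|^2$ is determined by right continuity.

Define the *radial kernel*
$$
G(t)=\Pr\bigl(\|M+\sqrt t\,\Psi^{1/2}U\|^2\le x\bigr),\qquad\text{so that}\qquad\Pr(\ell_1\le x)=\mathrm E\,G(R^2).\tag{2}
$$
Let $Q(Y)=\langle\sqrt xY-M,\Psi^{-1}(\sqrt xY-M)\rangle$ and $b_0=\max_{\mathcal B}Q$. Fix any $b>b_0$, for example
$$
b=2\lambda_{\max}(\Psi^{-1})\bigl(\sqrt{nx}+\|M\|_F\bigr)^2.\tag{3}
$$
Let $J_k$ consist of the first $k$ columns of $I_p$, and let $(dH)$ be the Haar probability measure on $O(p)$. Put
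$$
f(H)=Q(J_m^\top HJ_n),\qquad\gamma=\frac{\Gamma(\nu)\,\Gamma_n((n+1)/2)}{\Gamma_n(p/2)}\,\frac{x^\nu}{|\Psi|^{1/2}},
$$
where $\Gamma_n$ is the multivariate gamma function.

**Lemma 1.** *The function $G$ is continuous and has total variation at most $2$. It is constant near $0$ and vanishes on $(b_0,\infty)$. For every Borel function $\phi$ that is nonnegative or bounded on $[0,b_0]$,*
$$
\int_0^\infty\phi(t)G(t)t^{\nu-1}dt=\frac{\Gamma(\nu)x^\nu}{\pi^\nu|\Psi|^{1/2}}\int_{\mathcal B}\phi(Q(Y))\,dY=\gamma\int_{O(p)}\phi(f(H))(dH).\tag{4}
$$

*Proof.* The first equality is integration in polar coordinates for $\Psi^{-1/2}(\sqrt xY-M)$. The $m\times n$ corner of a Haar matrix of order $p\ge m+n$ has density proportional to $|I-Y^\top Y|^{(p-m-n-1)/2}$ on $\mathcal B$ [8, Chapter 7]. For our $p$, it is uniform. The matrix beta integral gives $\operatorname{Vol}(\mathcal B)=\pi^\nu\Gamma_n((n+1)/2)/\Gamma_n(p/2)$, and the second equality follows.

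A ray meets a convex set in an interval, which bounds the variation. The statements near $0$ and beyond $b_0$ follow from $x\neq\|M\|^2$ and the definition of $b_0$.

If $G$ is discontinuous at $t>0$, then $|I-Y^\top Y|$ vanishes on a subset of positive measure of the ellipsoid $\{Q=t\}$. By analyticity it vanishes on the whole ellipsoid, so it is divisible by $Q-t$. If $\min(m,n)=1$, this is the excluded case. Otherwise, restrict to diagonal matrices. The determinant becomes $\prod_i(1-y_i^2)$, a product of real linear factors. It cannot have a factor with positive definite quadratic part in two or more variables. ∎

We use the zonal polynomials $\mathcal C_\kappa$ and the Pochhammer symbols $(a)_\kappa$ of Muirhead [13]. All partitions below have at most $\min(m,n)$ parts.

**Lemma 2.** *Let $\mu_j=\int f(H)^j(dH)$ and $\partial=(\partial/\partial y_{ik})$. Then*
$$
\mu_j=\sum_{l=0}^j\frac1{4^l\,l!}\sum_{\kappa\vdash l}\frac{\mathcal C_\kappa(\partial^\top\partial)}{(p/2)_\kappa}\,Q(Y)^j\Big|_{Y=0}.\tag{5}
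$$
*If $M=0$ and $\Psi=\Sigma\otimes\Omega$, then*
$$
\mu_j=x^j\sum_{\kappa\vdash j}\frac{\mathcal C_\kappa(\Sigma^{-1})\,\mathcal C_\kappa(\Omega^{-1})}{\mathcal C_\kappa(I_p)}.\tag{6}
$$

*Proof.* The moment generating function of $J_m^\top HJ_n$ at $T$ is ${}_0F_1(p/2;T^\top T/4)$ [13, Theorem 7.4.1]. This gives (5). In the second case,
$$f(H)=x\operatorname{tr}(AHBH^\top),\qquad A=\Sigma^{-1}\oplus0_{n+1},\quad B=\Omega^{-1}\oplus0_{m+1}.$$
Now use $(\operatorname{tr}T)^j=\sum_{\kappa\vdash j}\mathcal C_\kappa(T)$ and $\int\mathcal C_\kappa(AHBH^\top)(dH)=\mathcal C_\kappa(A)\mathcal C_\kappa(B)/\mathcal C_\kappa(I_p)$ [13, Theorem 7.2.5]. ∎

Let $P_k^{(0,N)}$ be the Jacobi polynomial. On $[0,1]$ define
$$
Z_k(s)=s^\nu P_k^{(0,N)}(2s-1)=\sum_{j=0}^k(-1)^{k-j}\binom kj\binom{N+k+j}{k}s^{\nu+j}.
$$
These are the radial Zernike polynomials in $\sqrt s$. We need three facts from Szegő [19, Chapter IV and Theorems 7.2, 7.32.1, 8.21.9].

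* The $Z_k$ form a complete orthogonal system in $L^2(0,1)$ with $\|Z_k\|_2^2=1/(N+2k+1)$. They satisfy $\mathcal LZ_k=\lambda_kZ_k$, where
$$\mathcal L\phi=-(s(1-s)\phi')'+\nu^2\phi/s,\qquad\lambda_k=(\nu+k)(\nu+k+1).$$
* We have $|Z_k(s)|\le\min\{1,\binom{N+k}ks^\nu\}$.
* There are smooth functions $a_j$ such that, for every $J$, uniformly on compact subsets of $(0,\pi/2)$,
$$
Z_k(\cos^2\theta)=\operatorname{Re}\Bigl(e^{2ik\theta}\sum_{j=0}^{J-1}a_j(\theta)k^{-j-1/2}\Bigr)+O(k^{-J-1/2}).\tag{7}
$$

Set $c_k=-\int_0^1Z_k(s)\,dG(bs)$. Integration by parts and (4) give the finite formula
$$
c_k=\gamma\sum_{j=0}^k(-1)^{k-j}\binom kj\binom{N+k+j}k\frac{(\nu+j)\,\mu_j}{b^{\nu+j}}.\tag{8}
$$
Finally, put $\bar Z_k(t)=\int_{\min(t,1)}^1Z_k(s)\,ds$ and
$$G_K(t)=\sum_{k=0}^K(N+2k+1)\,c_k\,\bar Z_k(t).$$
The next theorem is our convergence condition.

**Theorem 3.** *Suppose that the Hessian of $f$ has rank at least $d\ge3$ at every critical point where $f>0$. Put $\sigma=d/2-1$. Then $G_K(t)\to G(bt)$ absolutely and uniformly for $t\ge0$, with remainder $O(K^{-\sigma})$.*

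*Proof.* We first bound $\bar Z_k$. Put $y=s(1-s)Z_k'$. The function $y^2+(\lambda_ks-\nu^2)(1-s)Z_k^2$ vanishes at $s=1$. By the differential equation, its derivative is $(\lambda_k(1-2s)+\nu^2)Z_k^2$. Hence
$$y^2\le\frac{2\lambda_k}{N+2k+1}+\nu^2=O(k).$$
The pointwise bound on $Z_k$ gives $\int_0^1|Z_k|\,ds/s=O(\log k)$. Since $\lambda_k\bar Z_k(t)=y(t)+\nu^2\int_t^1Z_k\,ds/s$ for $t\le1$, we obtain
$$
\sup_t|\bar Z_k(t)|=O(k^{-3/2}).\tag{9}
$$

Next put $\tilde G(\theta)=G(b\cos^2\theta)$ and $\vartheta(H)=\arccos\sqrt{f(H)/b}$. By (4), there is a smooth positive function $w$ such that, for $\chi\in C_c^\infty(0,\pi/2)$,
$$
\int\chi(\theta)\tilde G(\theta)e^{i\xi\theta}d\theta=\int_{O(p)}(\chi w)(\vartheta(H))\,e^{i\xi\vartheta(H)}(dH).\tag{10}
$$
On the support of the amplitude, $\vartheta$ is smooth and has the same critical points and Hessian ranks as $f$.

We use Littman's argument [12]. Near a critical point, choose $d$ coordinates in which the Hessian is nondegenerate. Apply stationary phase in these coordinates, with the others as parameters [10, Theorem 7.7.6]. Away from critical points the integral decays rapidly. A partition of unity shows that (10) is $O(|\xi|^{-d/2})$.

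The finite measure $dG(bs)$ has compact support in $(0,1)$. Insert (7), with $J>\sigma$, in the definition of $c_k$. After a smooth cutoff and one integration by parts, each main term is a combination of integrals (10) with $\xi=\pm2k$, at the cost of a factor $O(k)$. Therefore $c_k=O(k^{-\sigma-1/2})$. By (9), the $k$th term of the series is $O(k^{-\sigma-1})$ uniformly in $t$.

It remains to identify the limit $G_\infty$. Let $\psi\in C_c^\infty(0,1)$. Applying powers of $\mathcal L$ shows that its coefficients in the system $Z_k$ decay rapidly, so its expansion converges uniformly. Thus
$$
\int\psi'(s)G(bs)\,ds=-\int\psi(s)\,dG(bs)=\sum_k(N+2k+1)c_k\int\psi Z_k=\int\psi'G_\infty .
$$
The continuous functions $G(b\,\cdot)$ and $G_\infty$ therefore differ by a constant on $[0,1]$. Both vanish on $[1,\infty)$, so they are equal. ∎

## 3. Exact distribution of the largest eigenvalue

For $m\ge n\ge2$, define
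$$
d(r,q)=r(r+q+1)+(m-r)(n-r)-\frac{q(q+1)}2,\qquad\sigma_0=\frac12\min_{r\ge1,\ q\ge0,\ r+q\le n}d(r,q)-1,
$$
where $r$ and $q$ are integers.

**Theorem 4.** *Let $m\ge n\ge2$, let $M$ and $\Psi>0$ be arbitrary, and let $x\ne\|M\|^2$. For every radial law $F$,*
$$
\Pr(\ell_1\le x)=\sum_{k=0}^\infty(N+2k+1)\,c_k\int_0^1F(bs)Z_k(s)\,ds,\tag{11}
$$
*where $c_k$ is given by (8). The series converges absolutely. Let $\Delta_K$ be the supremum, over all $F$, of the absolute remainder after the term $k=K$. Then*
$$\Delta_K=O(K^{-\sigma_0}),\qquad\sigma_0\ge n(n-1)/4 .$$
*If $M=0$ and $b$ is chosen proportional to $x$, then $c_k$ and $\Delta_K$ do not depend on $x$.*

*Proof.* We have $\mathrm E\,\bar Z_k(R^2/b)=\int_0^1F(bs)Z_k(s)\,ds$. By (2), and because point masses are admissible radial laws,
$$
\Delta_K=\sup_{t\ge0}|G(bt)-G_K(t)|.\tag{12}
$$
The last assertion follows by scaling. By Theorem 3, it remains to bound the Hessian rank.

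Let $H$ be a critical point with $f(H)>0$. Put
$$S=H^\top J_m\,\nabla Q(J_m^\top HJ_n)\,J_n^\top .$$
Then $S\ne0$, because $\nabla Q$ vanishes only where $Q=0$. Let $Q_2$ be the positive definite quadratic part of $Q$. For skew-symmetric $\Xi$,
$$
f(He^\Xi)=f(H)+\langle S,\Xi\rangle+\tfrac12\langle S,\Xi^2\rangle+Q_2(J_m^\top H\Xi J_n)+O(\|\Xi\|^3).\tag{13}
$$
Since $H$ is critical, $S$ is symmetric.

Let $\mathcal E$ and $\mathcal F$ be the column spaces of $J_n$ and $H^\top J_m$. The range $\mathcal R$ of $S$ lies in $\mathcal F$, and by symmetry it also lies in $\mathcal E$. Write $\dim\mathcal R=r\ge1$ and $\dim(\mathcal E\cap\mathcal F)=r+q$. Then $(\mathcal E+\mathcal F)^\perp$ has dimension $r+q+1$. We restrict the quadratic part of (13) to two subspaces.

Let $u_1,\dots,u_r$ be orthonormal eigenvectors of $S$ with eigenvalues $s_i\ne0$. Let $w_l$ be an orthonormal basis of $(\mathcal E+\mathcal F)^\perp$. The first subspace $V_1$ consists of the matrices
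$$\Xi=\sum_{i,l}\xi_{il}(u_iw_l^\top-w_lu_i^\top).$$
On $V_1$ we have $J_m^\top H\Xi J_n=0$. The quadratic part is $-\frac12\sum s_i\xi_{il}^2$, which has rank $r(r+q+1)$.

The second subspace $V_2$ consists of the skew-symmetric $\Xi$ that vanish on $\mathcal R$. On $V_2$ we have $S\Xi=\Xi S=0$. The rank there is therefore the rank of the linear map $\Xi\mapsto J_m^\top H\Xi J_n$. This map records the bilinear form $u^\top\Xi v$ on $(\mathcal F\ominus\mathcal R)\times(\mathcal E\ominus\mathcal R)$. A basis adapted to these two spaces shows that the only constraint is that the form be alternating on their $q$-dimensional intersection. The rank is $(m-r)(n-r)-q(q+1)/2$.

The same identities show that there are no cross terms between $V_1$ and $V_2$. Hence the Hessian has rank at least $d(r,q)$.

Finally, $d(r,q)$ is nondecreasing in $m$ and concave in $q$. For a lower bound it suffices to take $m=n$ and $q\in\{0,n-r\}$. In these cases,
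$$
d(r,0)=\frac{n(n+1)+(2r-n)(2r-n+1)}2,\qquad d(r,n-r)=\frac{n(n-1)+r(r+3)}2 .
$$
Both are at least $n(n-1)/2+2\ge3$. ∎

For a central matrix with Kronecker scatter, the ranks can be found exactly. Let $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_p$ be the eigenvalues of $A=\Sigma^{-1}\oplus0_{n+1}$ and $B=\Omega^{-1}\oplus0_{m+1}$. For a permutation $\pi$ of $\{1,\dots,p\}$, put
$$
t_\pi=\sum_i\alpha_i\beta_{\pi(i)},\qquad d_\pi=\#\{i<j:\alpha_i\ne\alpha_j,\ \beta_{\pi(i)}\ne\beta_{\pi(j)}\},\qquad\sigma=\frac12\min_{t_\pi>0}d_\pi-1 .
$$

**Theorem 5.** *Let $M=0$ and $\Psi=\Sigma\otimes\Omega$, with any $m,n$ outside the trivial case. Then $\sigma\ge1/2$, formula (11) holds with the moments (6) for every $F$ and every $x>0$, and $\Delta_K=O(K^{-\sigma})$. In each of the following cases the order is exact, that is, $\Delta_K\asymp K^{-\sigma}$.*

*(a) $\Omega=I_n$ and $\Sigma$ is arbitrary. If its distinct eigenvalues have multiplicities $m_i$, then*
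$$
2\sigma+2=\min\Bigl\{mn+k(k+1-n)-\sum_ik_i(m_i-k_i)\Bigr\},\tag{14}
$$
*where the minimum is over integers $0\le k_i\le m_i$ with $1\le k=\sum_ik_i\le n$.*

*(b) Both $\Sigma$ and $\Omega$ have simple eigenvalues. Then $\sigma=(mn-1)/2$.*

*In these cases, no other choice of $c_0,\dots,c_K$ gives a worst-case error of smaller order.*

*Proof.* We may take $A$ and $B$ diagonal. A point $H$ is critical for $f=x\operatorname{tr}(AHBH^\top)$ exactly when $A$ commutes with $HBH^\top$. The critical set is therefore the union of the double cosets $O_A\Pi O_B$. Here $\Pi$ is a permutation matrix, and $O_A,O_B$ are the centralizers of $A,B$ in $O(p)$. If $\Pi B\Pi^\top=\operatorname{diag}(\beta_{\pi(i)})$, then
$$
f(e^\Xi\Pi)=xt_\pi-x\sum_{i<j}(\alpha_i-\alpha_j)(\beta_{\pi(i)}-\beta_{\pi(j)})\,\Xi_{ij}^2+O(\|\Xi\|^3).
$$
Thus the Hessian has rank $d_\pi$, and its kernel is the tangent space of the double coset. By invariance, its signature is constant on the double coset. This description is known; see Duistermaat, Kolk and Varadarajan [7].

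In case (a), a double coset is specified by the numbers $k_i$ of ones of $B$ assigned to the eigenspaces of $\Sigma^{-1}$. The other $n-k$ ones go to the zero block of $A$. Counting pairs gives
$$d_\pi=n(m+1)-(n-k)(k+1)-\sum_ik_i(m_i-k_i),$$
which is the expression in (14). In case (b), let $k$ be the number of nonzero products $\alpha_i\beta_{\pi(i)}$. Inclusion–exclusion gives
$$
d_\pi=\binom p2-\binom{n+1}2-\binom{m+1}2+\binom{k+1}2=mn+\frac{k(k+1)}2 .
$$

If $\min(m,n)\ge2$, the proof of Theorem 4 gives $d_\pi\ge3$ whenever $t_\pi>0$. If $n=1$, then $d_\pi=m+2-m_i\ge3$, since $\Sigma$ is not scalar. The case $m=1$ is symmetric. Theorem 3 now gives (11) and the upper bound.

Call a double coset *minimal* if $t_\pi>0$ and $d_\pi=2\sigma+2$. We claim that, in cases (a) and (b), some critical value belongs to exactly one minimal double coset.

In case (b), take the product of the smallest positive $\alpha_i$ and the smallest positive $\beta_j$.

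In case (a), suppose that two minimizers $\mathbf k\ne\mathbf k'$ of (14) both have the largest $t_\pi$ among minimizers. Among the indices where they differ, let $i$ correspond to the largest eigenvalue of $\Sigma^{-1}$. Say $k_i>k_i'$. If $k>k'$, put $\mathbf e=\mathbf e_i$. Otherwise, choose $j$ with $k_j<k_j'$ and put $\mathbf e=\mathbf e_i-\mathbf e_j$. Both $\mathbf k-\mathbf e$ and $\mathbf k'+\mathbf e$ are admissible. The expression in (14) is a sum of convex functions of $k$ and of the individual $k_i$. Hence the sum of its values at the two vectors does not increase under this exchange. So $\mathbf k'+\mathbf e$ is a minimizer with a larger $t_\pi$, a contradiction. This proves the claim.

Write the critical value so obtained as $b\cos^2\theta_0$. Take $0\le\chi\le1$ in (10), equal to $1$ near $\theta_0$, with no other critical value in its support. Stationary phase in the normal directions gives
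$$
\int\chi\,\tilde G\,e^{i\xi(\theta-\theta_0)}d\theta=c\,\xi^{-\sigma-1}(1+o(1)),\qquad\xi\to+\infty .\tag{15}
$$
Here $c\ne0$. Indeed, only one double coset contributes at this order, and on it the amplitude is positive and the signature is constant.

Now allow any coefficients in $G_K$, and let $\Delta$ be the error (12). We may assume $\Delta\le1$. On $[0,\pi/2]$, the function $\tilde G_K(\theta)=G_K(\cos^2\theta)$ is a constant plus $\cos^{N+2}\theta$ times a polynomial in $\cos^2\theta$. It thus extends to a uniformly bounded trigonometric polynomial of degree at most $D=N+2K+2$. Consequently,
$$\int\chi\tilde G_Ke^{i\xi\theta}d\theta=O(D^{-j})\qquad\text{for all }\xi\ge2D\text{ and every }j .$$
Choose a nonzero $\psi\ge0$ in $C_c^\infty(2,3)$, and consider
$$
\iint\psi(\xi/D)\,\chi(\theta)\,(\tilde G-\tilde G_K)(\theta)\,e^{i\xi(\theta-\theta_0)}\,d\theta\,d\xi .
$$
Integrating first in $\xi$ bounds its modulus by $\|\hat\psi\|_1\Delta$. Integrating first in $\theta$ and using (15) shows that it is asymptotic to $cD^{-\sigma}\int\psi(u)u^{-\sigma-1}du$. Hence $\Delta\ge c'K^{-\sigma}$ for some $c'>0$ and all large $K$. ∎

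The next corollary shows that the central spherical model has the slowest rate when $m\ge n+2$.

**Corollary 6.** *If $n\ge2$ and $m\ge n+2$, then*
$$
\sigma_0=\tfrac12\min_{1\le k\le n}\{k(k+1)+(m-k)(n-k)\}-1 .
$$
*The order $K^{-\sigma_0}$ in Theorem 4 is attained at $M=0$, $\Psi=I$.*

*Proof.* By concavity in $q$, it suffices to compare $q=n-r$ with $q=0$. Put $u=n-r\le n-1$ and $w=\lceil u/2\rceil$. Direct calculation gives
$$
d(n-u,u)-d(n-w,0)=\begin{cases}w(m-n-2),&u=2w,\\(w-1)(m-n-2)+n-2w,&u=2w-1.\end{cases}
$$
Both expressions are nonnegative, so the minimum is attained with $q=0$. It then equals (14) for $\Sigma=I_m$. ∎

We do not claim that $\sigma_0$ is optimal in general for $m\in\{n,n+1\}$.

The constants above depend on the dimensions in an unspecified way. The next theorem shows that, for large central matrices, a degree polynomial in the dimensions and the condition number already gives an error exponentially small in $n^2$. The numerical exponents are crude.

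**Theorem 7.** *Let $M=0$ and $m\ge n\ge50$. Let $\Psi>0$ have condition number $\omega$, put $L=mn\omega$, and choose $b$ by (3). Then, for all $x>0$ and $K\ge L^{36}$,*
$$
\Delta_K\le\bigl(L^{36}/K\bigr)^{n^2/100}.
$$

*Proof.* By scaling, assume $x=1$ and $I\preceq\Psi^{-1}\preceq\omega I$. Then $b=2n\omega\le L$. Also $G=1$ on $[0,1]$ and $G=0$ on $[b/2,\infty)$. For $Y\in\mathcal B$, put
$$
\Lambda=\Psi^{-1}Y,\qquad D_1=I_m-YY^\top,\qquad D_2=I_n-Y^\top Y,
$$
$$
v=D_1\Lambda D_2,\qquad\eta=\langle\Lambda,v\rangle=\|D_1^{1/2}\Lambda D_2^{1/2}\|_F^2 .
$$

*Step 1: a complex deformation.* We use the standard device of continuing a real change of variables analytically. Since $D_1Y=YD_2$,
$$
I-(Y+wv)^\top(Y+wv)=D_2-D_2\bigl\{w(Y^\top\Lambda+\Lambda^\top Y)+w^2\Lambda^\top D_1^2\Lambda\bigr\}D_2 .
$$
For small real $w$, the map $Y\mapsto Y+wv$ therefore sends the interior of $\mathcal B$ into the interior and the boundary into the boundary. It is also injective, with positive Jacobian. The image of the interior is open and relatively closed in the interior, so it is the whole interior. Writing $v'$ for the derivative of $v$, we get
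$$
\int_{\mathcal B}e^{-zQ(Y)}dY=\int_{\mathcal B}e^{-z\{Q(Y)+2w\eta+w^2Q(v)\}}\det(I+wv')\,dY .
$$
Both sides are entire in $w$, so the identity holds for all complex $w$.

On $\mathcal B$ we have $Q(v)\le n\omega^3$ and $\|v'\|\le5\omega\sqrt n$. Take $z=\beta+i\xi$ with $0<\beta\le\nu$, and take $w=-iL^{-2}\operatorname{sgn}\xi$. Then $|\det(I+wv')|\le e$ and $\beta|w|^2Q(v)\le1$. Hence
$$
\Bigl|\int_{\mathcal B}e^{-zQ}dY\Bigr|\le e^2\int_{\mathcal B}e^{-\beta Q-|\xi|\eta/L^2}dY.\tag{16}
$$

*Step 2: a small-ball estimate.* Let $Y$ be Gaussian, with density proportional to $e^{-\beta Q}$ on $\mathbb R^{m\times n}$. Put $r=\lfloor n/3\rfloor$ and $\zeta=r(r-1)/8$. We show that
$$
\Pr(Y\in\mathcal B,\ \eta\le\varepsilon)\le(L^{12}\varepsilon)^\zeta.\tag{17}
$$
Both $Y$ and $\Lambda$ have covariance at least $L^{-1}I$. The same holds for a column of either matrix, conditionally on any of its other columns. For a Gaussian vector with such a covariance, the projection on a fixed $j$-dimensional space has length at most $a$ with probability at most $(a\sqrt L)^j$.

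Write $\varepsilon=\delta^4$. We may assume $\delta\le L^{-2}$, since otherwise (17) is trivial. Suppose $\|Y\|<1$ and $\eta\le\delta^4$. Then there is an $r$-dimensional subspace of $\mathbb R^n$ on which one of the following holds throughout:
$$\text{(i)}\quad u^\top D_2u\le\delta|u|^2,\qquad\qquad\text{(ii)}\quad|\Lambda u|\le\delta|u| .$$
Indeed, if (i) holds on no such subspace, then $D_1$ and $D_2$ each have fewer than $r$ eigenvalues in $[0,\delta]$. Let $\Pi_1,\Pi_2$ be their spectral projections for $(\delta,\infty)$. Then $\|\Pi_1\Lambda\Pi_2\|_F\le\delta$, and $\Lambda-\Pi_1\Lambda\Pi_2$ has rank below $2r$. Property (ii) holds on its kernel.

Choose a minor of maximal absolute value in a basis matrix of this subspace. By Cramer's rule, we obtain a set $J$ of $r$ coordinates and a basis $u_j$, $j\in J$. The $J$-coordinates of this basis form the identity matrix, and $|u_j|\le\sqrt n$. Fix $J$.

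In case (ii), every column of $\Lambda$ indexed by $J$ lies within $\delta\sqrt n$ of the span of the columns outside $J$. This span has codimension at least $r$. Successive conditioning bounds the probability by $(\delta\sqrt{nL})^{r^2}$.

In case (i), let $Y_J$ and $Y_*$ consist of the columns in and outside $J$. Put $T=(I-Y_*Y_*^\top)^{-1/2}Y_J$. The matrix $I-T^\top T$ is a Schur complement in $D_2$. It is therefore positive semidefinite, with diagonal entries at most $u_j^\top D_2u_j\le n\delta$. Hence
$$\|I-T^\top T\|\le n^2\delta\le L\delta\le\tfrac12 .$$
It follows that the projection of each column of $T$ on the span of its predecessors has length at most $\sqrt2L\delta$. Given $Y_*$ and those predecessors, the column is Gaussian with covariance at least $L^{-1}I$. The probability is thus at most $(\sqrt2L^{3/2}\delta)^{r(r-1)/2}$.

Summing over $J$ and the two cases gives at most
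$$2^{n+1}(L^2\delta)^{r(r-1)/2}\le(L^3\delta)^{r(r-1)/2}.$$
This is (17).

*Step 3: derivatives of $G$.* By (17), for $u>0$,
$$\mathrm E[1_{\mathcal B}\,e^{-u\eta}]\le\Gamma(\zeta+1)(L^{12}/u)^\zeta\le(L^{13}/u)^\zeta .$$
Let $g(t)=t^{\nu-1}G(t)$. By (4) and (16), its Laplace transform at $\beta+i\xi$ has modulus at most
$$
e^2\,\Gamma(\nu)\beta^{-\nu}\min\{1,(L^{15}/|\xi|)^\zeta\}.
$$
Thus $g$ has continuous derivatives of every order $j\le\zeta-2$. For $1\le t\le b$, invert the transform on the line $\beta=\nu/t$. Since $\Gamma(\nu)(e/\nu)^\nu\le1$ in our range,
$$
|g^{(j)}(t)|\le\frac{e^2}{2\pi}\,t^\nu\cdot4L^{15}(2L^{15})^j\le t^\nu L^{16(j+1)} .
$$
Leibniz's rule now gives $|G^{(j)}(t)|\le tL^{16}(L^{16}+L)^j\le L^{17(j+1)}$.

*Step 4: the remainder.* The function $\varphi(s)=-bG'(bs)$ is supported in $[1/L,1/2]$. By Step 3, it satisfies $|\varphi^{(j)}|\le L^{36}L^{18j}$ for $j\le\zeta-3$.

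Suppose a function with this support satisfies bounds $CL^{18j}$ on its derivatives up to some order at most $L$. By Leibniz's rule, its image under $\mathcal L$ satisfies such bounds up to two orders fewer, with $C$ replaced by
$$C(L^{36}/4+L^{19}+L^2+2L^3)\le CL^{36}.$$
For $l=\lfloor(\zeta-3)/2\rfloor$, we conclude that $\|\mathcal L^l\varphi\|_2\le L^{36(l+1)}\le L^{72l}$.

Let $\varphi_K$ be the orthogonal projection of $\varphi$ on $Z_0,\dots,Z_K$. The remainder in (11) is $\int_0^1F(bs)(\varphi-\varphi_K)(s)\,ds$. Therefore
$$
\Delta_K\le\|\varphi-\varphi_K\|_2\le\lambda_{K+1}^{-l}\|\mathcal L^l\varphi\|_2\le(L^{36}/K)^{2l}.
$$
Finally, $2l\ge\zeta-5\ge(n-2)(n-5)/72-5\ge n^2/100$ for $n\ge50$. ∎

We now recover the earlier series.

**Corollary 8.** *Suppose that $X$ has a density with generator $h$. Let the Maclaurin series of $h$ have radius $\varrho>0$ and represent $h$ on $[0,\varrho)$. If $b_0<\varrho$, then*
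$$
\Pr(\ell_1\le x)=\frac{\pi^\nu\gamma}{\Gamma(\nu)}\sum_{j=0}^\infty\frac{h^{(j)}(0)}{j!}\,\mu_j .
$$
*If $b_0>\varrho$, this series diverges. For $M=0$, $\Psi=\Sigma\otimes I_n$ and $n<m$, the series is (1), and $b_0$ is $x$ times the sum of the $n$ largest eigenvalues of $\Sigma^{-1}$.*

*Proof.* Take $\phi=h$ in (4) and integrate term by term. Divergence follows from the root test, because $\mu_j^{1/j}\to\max f=b_0$. For the last statement, use (6), the identity $\mathcal C_\kappa(I_n)/\mathcal C_\kappa(I_p)=(n/2)_\kappa/(p/2)_\kappa$, and $b_0=x\max_\pi t_\pi$. ∎

## 4. Numerical examples

Table 1 lists the convergence exponents. The second column is the guarantee of Theorem 4. The last three columns are exact orders for $M=0$, from Theorem 5.

**Table 1.** Exponents of the worst-case remainder.

| $(m,n)$ | any $M,\Psi$ | $\Sigma=I,\ \Omega=I$ | $\Sigma$ simple, $\Omega=I$ | $\Sigma,\Omega$ simple |
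|---|---|---|---|---|
| $(3,2)$ | 1 | 1 | 2 | 2.5 |
| $(5,3)$ | 3.5 | 3.5 | 6 | 7 |
| $(10,5)$ | 12 | 12 | 22 | 24.5 |
| $(20,10)$ | 46.5 | 46.5 | 89 | 99.5 |

For the matrix-variate $t$ model, $h(u)\propto(1+u/\rho)^{-(N+\rho)/2}$. The function
$$s^{-\nu}F(bs)\propto\int_0^1u^{\nu-1}h(bsu)\,du$$
is analytic near $[0,1]$, so polynomials approximate it there at a geometric rate. By orthogonality and $|c_k|\le2$, the series (11) converges geometrically at every level covered by Theorems 4 and 5.

As a check, take $m=3$, $n=2$, $M=0$ and $\Psi=I$. The larger eigenvalue of $U^\top U$ has density $4(2u-1)$ on $[1/2,1]$. Hence $G(t)=1$ for $t\le x$, and $G(t)=(2x/t-1)^2$ for $x\le t\le2x$. The corner at $t=x$ agrees with the exponent $\sigma=1$. Direct integration in (4) gives $\gamma=2x^3/3$, $\mu_1=x$ and $\mu_2=11x^2/10$, in agreement with (6). For the $t$ model, (2) becomes
$$
\Pr(\ell_1\le x)=1-x(1+x/\rho)^{-\rho/2-1}-(1+2x/\rho)^{-\rho/2}.
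$$
For $\rho=7$, the percentile points reported in [17, Table 1] are $1.15$, $1.61$, $4.87$, $14.2$ and $19.5$. At these points the formula gives $0.050$, $0.100$, $0.500$, $0.900$ and $0.950$. By Corollary 8, the series (1) diverges here for $x>3.5$, which is below the median. The computations in [17] use its Kummer transform and are not affected.

Finally, consider the Kotz-type generator $h(u)\propto u^{q-1}e^{-\theta u^a}$, with $\theta,a>0$ and $q>1-\nu$. It has no Maclaurin series unless $q$ and $a$ are positive integers. The Pearson type II generator $h(u)\propto(1-u)_+^q$, with $q>-1$, is not analytic at $u=1$. Formula (11) covers both families for all these parameter values, with $F$ an incomplete gamma or incomplete beta function. The coefficients $c_k$ are the same in every model.
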